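# Demographic Parity Tails under Noisy Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity (DP) on a tail requires the group-wise prediction distributions to agree above a threshold $\alpha$, and it can cost much less accuracy than global DP. Unlike global DP, it is not preserved when independent noise is added to the prediction. We determine what it costs to make the noisy score fair. For infinitely divisible noise $\sigma Z$ with finite moments, tail parity with tolerance $\varepsilon$ acts as noiseless parity above a lower threshold $\alpha-\sigma\Delta_\varepsilon$. The shift is an explicit integral that involves only the modulus of the characteristic function of $Z$. It equals $\frac2\pi\sqrt{2\log(1/\varepsilon)}$ for Gaussian noise, grows like $2\log\log(1/\varepsilon)$ for logistic noise, and is at most $2$ for Laplace noise. We prove that no predictor avoids this shift, and we attain it with a post-processing step that uses neither data nor the sensitive attribute.

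## 1. Introduction

A score is often perturbed before it leads to a decision. It may be released with Gaussian or Laplace noise to protect privacy. It may also be passed to a decision maker whose probability of acceptance is a probit or logit function of the score, which amounts to thresholding the score plus noise. Global DP is unaffected, because a score that is independent of the sensitive attribute remains so after independent noise is added.

Le Nhat, Denis and Hebiri (2026) proposed to enforce DP only above a threshold $\alpha$, for example among high-risk patients. They call this constraint *DP-tails* and compute its optimal rule. That rule places a group-dependent mass exactly at $\alpha$, so arbitrarily small noise carries a disparity into the protected region.

We ask how much of the benefit of localization remains when the *noisy* score must satisfy DP-tails. The obvious remedy is to lower the threshold by a high quantile of the noise. This is in general far from optimal. The correct margin is governed by the smoothness of the noise, and for a given variance it is largest for the Gaussian.

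**Contributions.** **i)** We identify the shift $\Delta_\varepsilon$. Parity of the noisy score above $\alpha$ propagates down to $\alpha-\sigma\Delta_\varepsilon$ and no further, up to a window of order $\sigma$. For Gaussian noise the window has the exact order $\sigma\log^{-1/6}(1/\varepsilon)$. **ii)** We show that the optimal risk is the noiseless DP-tails risk at the shifted threshold, up to an error that is uniform in $\alpha$ and in the data distribution. **iii)** We construct a randomization that turns any DP-tails estimator into one that stays fair after the noise is added.

**Related work.** The closest work is Le Nhat et al. (2026), which extends the Wasserstein barycenter solution of global DP (Chzhen et al., 2020; Le Gouic et al., 2020). Other localized constraints are studied by He et al. (2025) and Charpentier et al. (2026), and approximate global parity by Wang et al. (2026). In all of these, the constraint bears on a score whose distribution the learner controls. Xian et al. (2024) combine global DP with privacy of the training sample, whereas our noise acts on each released score. To our knowledge, the cost of localized parity under such noise has not been studied.

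Our tools are classical. The logarithmic integral that decides whether a function can vanish on a half-line is due to Paley and Wiener (1934), and one direction of Theorem 2.4 applies it directly. Related uniqueness theorems for distributions known on a half-line are due to Rossberg (1974) and Ibragimov (1977). Our kernels are built from outer functions, known in engineering as minimum-phase filters. In that language, $\Delta_\varepsilon$ is a group delay given by the gain–phase relation of Bode (1945). What we add is a two-sided quantitative result for probability distributions, uniform in the tolerance, and its consequences for fair regression.

**Notation.** We write $\hat f(\omega)=\int e^{i\omega x}f(x)\,dx$, and likewise for measures. We set $\check f(x)=f(-x)$. Constants $c,C>0$ may change from line to line. They depend only on the law of $Z$ and on any parameter shown as a subscript.

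## 2. Statistical setting and optimal risk

**Regression under noisy DP-tails.** Let $(X,S,Y)$ consist of features, a sensitive attribute and a square-integrable response. The attribute takes values in a finite set $\mathcal S$ with $|\mathcal S|\ge2$ and $p_s=\mathbb P(S=s)>0$. Let $f^*(X,S)=\mathbb E[Y\mid X,S]$.

A predictor $g$ is a function of $(X,S)$ and, possibly, of independent randomness. Its excess risk is $\mathcal E(g)=\mathbb E(f^*-g)^2$, and its CDF in group $s$ is $F_{g|s}$. We write $D_g=F_{g|s}-F_{g|s'}$ for an arbitrary pair of groups. The tail unfairness of Le Nhat et al. is
$$\mathcal U^\alpha(g)=\max_{s,s'}\ \sup_{t\ge\alpha}|D_g(t)| .$$
The released score is $g+\sigma Z$, where $\sigma>0$ and $Z$ is independent of everything else.

**Assumption 2.1 (Range).** The function $f^*$ takes values in $[0,1]$.

**Assumption 2.2 (Noise).** The law $k$ of $Z$ is centered and infinitely divisible, with variance $v>0$ and finite moments of all orders.

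Both assumptions hold throughout. The second covers Gaussian, Laplace, logistic, centered Gumbel and discrete Laplace noise. By Kolmogorov's representation, $\hat k=e^{-\Psi}$ with
$$\Psi(\omega)=\int\frac{1+i\omega x-e^{i\omega x}}{x^2}\,K(dx),$$
where $K$ is a positive measure of mass $v$ with finite moments (Sato, 1999, Theorems 8.1 and 25.3). The function $\Lambda=\operatorname{Re}\Psi=-\log|\hat k|$ is even and satisfies $0\le\Lambda(\omega)\le v\omega^2/2$.

We compare the two optimal risks
$$\mathcal I(\alpha)=\inf\{\mathcal E(g):\mathcal U^\alpha(g)=0\},\qquad 
\mathcal I_{\sigma,\varepsilon}(\alpha)=\inf\{\mathcal E(g):\mathcal U^\alpha(g+\sigma Z)\le\varepsilon\}.$$
The noise itself adds $v\sigma^2$ to the risk of every predictor, and we leave this term out.

When $f^*$ has a density in each group, randomization changes neither infimum. Indeed, monotone transport of $f^*$ realizes any prescribed group-wise laws at minimal risk. In that case $\mathcal I(\alpha)$ is the quantity $\min_p\mathcal I^\alpha(p)$ of Le Nhat et al. (2026, Section 4). It decreases from the cost $\mathcal I(-\infty)$ of global DP, for $\alpha\le0$, to zero, for $\alpha\ge1$.

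**Definition 2.3 (Effective threshold).** For $\varepsilon\in[0,1]$, let $\ell=\log(1/\varepsilon)\in[0,\infty]$ and
$$\Delta_\varepsilon=\frac2\pi\int_0^\infty\frac{\min\{\Lambda(\omega),\ell\}}{\omega^2}\,d\omega .$$
The *effective threshold* is $\beta=\alpha-\sigma\Delta_\varepsilon$.

**Characterization of the constraint.** We begin with exact parity. By Tonelli's theorem, $\Delta_0=\int|x|^{-1}K(dx)$. This is infinite exactly when the Lévy process associated with $Z$ has unbounded variation (Sato, 1999, Theorem 21.9).

**Theorem 2.4 (Exact parity).** *Fix $\sigma>0$ and $\alpha\in\mathbb R$. Every predictor with $\mathcal U^\alpha(g+\sigma Z)=0$ satisfies global DP if and only if $\Delta_0=\infty$.*

Gaussian or logistic noise of any scale therefore removes the whole benefit of exact localization: $\mathcal I_{\sigma,0}(\alpha)=\mathcal I(-\infty)$ for every $\alpha$.

The next results measure how much a positive tolerance restores. They involve two error parameters and hold in two versions:

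- *General version:* $h=\sigma$ and $\bar\varepsilon=\varepsilon$.
- *Gaussian version,* for $Z\sim\mathcal N(0,1)$ and $\varepsilon>0$: $h=\sigma(1+\ell)^{-1/6}$ and $\bar\varepsilon=\sqrt\varepsilon$.

We allow $\varepsilon=0$ in the general version when $\Delta_0<\infty$.

**Theorem 2.5 (Propagation of parity).** *Call $g$ feasible if $\mathcal U^\alpha(g+\sigma Z)\le\varepsilon$.*

*(i) Every feasible $g$ satisfies, for all pairs of groups and all $x\ge0$,*
$$\int_\beta^{\alpha+x}|D_g(t)|\,dt\le C(h+\bar\varepsilon x).$$

*(ii) For every $x>0$, some feasible $g$ has $\mathcal U^{\beta-x}(g)\ge1-Ch^2/x^2$.*

*(iii) In the Gaussian version, for all small enough $\varepsilon$, some feasible $g$ has $\int_\beta^\alpha|D_g|\ge ch$ for some pair of groups.*

The interval $[\beta,\alpha]$ can be arbitrarily long compared with $h$, yet the total disparity on it is $O(h)$. At a large constant multiple of $h$ below $\beta$, the groups can be almost perfectly separated. Part (iii) shows that the exponent $1/6$ cannot be improved.

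We now state the main result.

**Theorem 2.6 (Optimal risk).** *Let $h\le1$ and $\eta\in(0,1)$. For every $\alpha\in\mathbb R$,*
$$-C|\mathcal S|\,(h+\bar\varepsilon)\ \le\ \mathcal I_{\sigma,\varepsilon}(\alpha)-\mathcal I(\alpha-\sigma\Delta_\varepsilon)\ \le\ C_\eta h^{1-\eta}.$$

The function $\mathcal I$ is Lipschitz by (B.3) below. Hence, if $\sigma,\varepsilon\to0$ with $\sigma\Delta_\varepsilon\to x\in[0,\infty]$, then $\mathcal I_{\sigma,\varepsilon}(\alpha)\to\mathcal I(\alpha-x)$.

**Remark 2.7.** Gaussian noise need not be small. For every fixed $\sigma>0$, the Gaussian version gives
$$\lim_{\varepsilon\to0}\ \sup_{\alpha\in\mathbb R}\Big|\mathcal I_{\sigma,\varepsilon}(\alpha)-\mathcal I\Big(\alpha-\frac2\pi\,\sigma\sqrt{2\log(1/\varepsilon)}\Big)\Big|=0 .$$

## 3. Estimation method and theoretical analysis

The upper bound in Theorem 2.6 is constructive. We build a signed kernel whose oscillations cancel the right tail of the noise, and then turn it into a valid randomization.

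### 3.1. Post-processing procedure

Fix a smooth even probability density $\phi$ supported in $[-1,1]$. Fix also a smooth function $\chi$ with $0\le\chi'\le1$, equal to the identity on $(-\infty,0]$ and constant on $[1,\infty)$. For $L\ge1$, define
$$A=L+\chi(\Lambda-L),\qquad B(\omega)=\frac{A(\omega)}{\omega^2},\qquad a=\frac1\pi\int_{\mathbb R}B,$$
$$J(\omega)=\frac1\pi\int_0^\infty\frac{B(\omega+t)-B(\omega-t)}t\,dt,\qquad G(\omega)=A(\omega)+i\omega^2J(\omega).$$
Let $\varrho=1$ in the general version and $\varrho=L^{-1/6}$ in the Gaussian version. The signed kernel $\kappa$ is given by
$$\hat\kappa(\omega)=e^{G(\omega)-\Psi(\omega)}\,\hat\phi(\varrho\omega).\tag{3.1}$$

The procedure uses $L=\ell+C_0$ and $\gamma(x)=\sigma^{-1}\kappa(-x/\sigma)$. For $\varepsilon=0$ it uses the limiting kernel of Lemma A.2. Choose an integer $n\ge\max\{4,3/\eta\}$ and set
$$\psi(x)=\frac{n-1}{2bh}\Big(1+\frac{|x|}{bh}\Big)^{-n},\qquad 
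q=\gamma*\big(\psi\mathbf 1_{(-\infty,\,h^{1-\eta}]}\big),\qquad 
\theta(x)=\frac{b'h^2}{(1+|x|)^4}.$$
The constants $C_0,b,b'$ depend only on $\eta$ and the law of $Z$, and are fixed in Appendix B.1. A prediction $y\in[0,1]$ is replaced by a draw from
$$\mathsf T(y,dx)=\frac{q(x-y)+\theta(x)}M\,dx,\qquad M=\int q+\int\theta .\tag{3.2}$$
We write $\mathsf Tg$ for the resulting predictor. The term $\theta$ makes the density nonnegative. Since it does not depend on $y$, it cancels in every comparison between groups.

### 3.2. Theoretical analysis

**Theorem 3.1 (Fairness and distortion guarantees).** *Let $h\le1$ and $\eta\in(0,1)$. Then $\mathsf T$ is a Markov kernel, and $\int(x-y)^2\,\mathsf T(y,dx)\le C_\eta h^2$ for all $y\in[0,1]$. For every $\alpha$ and every predictor $g$ with values in $[0,1]$,*
$$\mathcal U^\alpha(\mathsf Tg+\sigma Z)\le\varepsilon+\mathcal U^{\beta'}(g),\qquad \beta'=\beta-C_\eta h^{1-\eta}.$$

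The kernel does not depend on $\alpha$, the group or the data, so it can follow any learning algorithm.

**Corollary 3.2 (Risk control).** *In the setting of Theorem 3.1, every estimator $\hat g$ with values in $[0,1]$ satisfies, conditionally on the data,*
$$\mathcal E(\mathsf T\hat g)-\mathcal I_{\sigma,\varepsilon}(\alpha)\le\mathcal E(\hat g)-\mathcal I(\beta')+C_\eta|\mathcal S|\,(h^{1-\eta}+\bar\varepsilon).$$

For example, run the estimator of Le Nhat et al. at threshold $\beta'$ with $N$ unlabeled points, and clip it to $[0,1]$. Combining their Theorem 3.1 with ours, the released score has expected tail unfairness at most $\varepsilon+C(N\min_sp_s)^{-1/2}$.

## 4. Localization under common noise distributions

Let $z_\varepsilon$ be the $(1-\varepsilon)$-quantile of $Z$. A predictor that is exactly fair above $\alpha-\sigma z_\varepsilon$ is always feasible. The table compares this margin with the optimal one as $\ell=\log(1/\varepsilon)\to\infty$.

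| Noise | $\Lambda(\omega)$ | Quantile $z_\varepsilon$ | Optimal shift $\Delta_\varepsilon$ |
|---|---|---|---|
| Gaussian | $\omega^2/2$ | $\sim\sqrt{2\ell}$ | $\frac2\pi\sqrt{2\ell}$ |
| Logistic | $\log\frac{\sinh\pi\omega}{\pi\omega}$ | $\sim\ell$ | $2\log\ell+O(1)$ |
| Centered Gumbel | $\frac12\log\frac{\sinh\pi\omega}{\pi\omega}$ | $\sim\ell$ | $\log\ell+O(1)$ |
| Laplace | $\log(1+\omega^2)$ | $\sim\ell$ | increases to $2$ |

Since $\Lambda(\omega)\le v\omega^2/2$, the Gaussian has the largest shift among all laws of a given variance that satisfy Assumption 2.2. The quantile margin suggests the opposite ranking of the laws in the table.

**Remark 4.1.** The Laplace case can be seen directly. Let $\lambda$ be the difference of two group-wise laws of $g$, and let $k_\sigma$ be the law of $\sigma Z$. Then $\lambda=(1-\sigma^2\partial^2)(\lambda*k_\sigma)$. If $\lambda$ vanishes on $(\alpha,\infty)$, the density of $\lambda*k_\sigma$ there is $(2\sigma)^{-1}e^{-t/\sigma}\int e^{x/\sigma}\lambda(dx)$. So $g+\sigma Z$ is exactly tail-fair if and only if $g$ is tail-fair and $\mathbb E[e^{g/\sigma}\mathbf 1_{g\le\alpha}\mid S=s]$ does not depend on $s$.

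## 5. Conclusion

Under noisy release, DP-tails behaves like the noiseless constraint at the threshold $\alpha-\sigma\Delta_\varepsilon$. This describes both the feasible distributions and the optimal risk, and a single data-free randomization attains that risk up to the stated error.

Our constants are not explicit, and the two error terms in Theorem 2.6 have different orders. In particular, when $\varepsilon$ is a fixed power of $\sigma$, the theorem does not identify the leading term of the vanishing difference $\mathcal I_{\sigma,\varepsilon}(\alpha)-\mathcal I(\alpha)$. Noise whose characteristic function has zeros, such as uniform noise, is also outside our analysis.

## Impact Statement

A tail fairness certificate should concern the score that is actually used for decisions. Our correction gives a small fraction of individuals a score unrelated to their features, which may be unacceptable in some applications.

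## References

- Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design.* Van Nostrand.
- Charpentier, A., Denis, C., Elie, R., Hebiri, M., Hu, F. (2026). Fair regression under localized demographic parity constraints. arXiv:2603.25224.
- Chzhen, E., Denis, C., Hebiri, M., Oneto, L., Pontil, M. (2020). Fair regression with Wasserstein barycenters. *NeurIPS.*
- He, Y., Huang, Y., Yao, Y., Lin, Q. (2025). Enforcing fairness where it matters: an approach based on difference-of-convex constraints. Preprint.
- Ibragimov, I. A. (1977). On determining an infinitely divisible distribution function by its values on a half-line. *Theory Probab. Appl.* 22.
- Koosis, P. (1998). *Introduction to $H_p$ Spaces*, 2nd ed. Cambridge University Press.
- Le Gouic, T., Loubes, J.-M., Rigollet, P. (2020). Projection to fairness in statistical learning. Preprint.
- Le Nhat, S., Denis, C., Hebiri, M. (2026). Demographic parity tails for regression. arXiv:2604.02017.
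- Paley, R., Wiener, N. (1934). *Fourier Transforms in the Complex Domain.* AMS.
- Rossberg, H.-J. (1974). On a problem of Kolmogorov concerning the normal distribution. *Theory Probab. Appl.* 19.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.
- Wang, W., Zhang, X., Wong, R. K. W. (2026). Fair regression under approximate demographic parity. arXiv:2610.25796.
- Xian, R., Li, Q., Kamath, G., Zhao, H. (2024). Differentially private post-processing for fair regression. *ICML.*

---

# Supplementary Materials

**Appendix overview.** Appendix A studies the kernel $\kappa$, which drives both the upper and the lower bounds. Appendix B proves Theorem 3.1 and then the remaining results.

## A. Technical tools

We use two classical facts about a bounded holomorphic function $F$ on the lower half-plane, identified with its boundary values (Koosis, 1998, Chapter VI).

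- **(F1)** If $f\in L^2$ vanishes on $(x_0,\infty)$, then $F\hat f$ is the transform of an $L^2$ function that vanishes on $(x_0,\infty)$.
- **(F2)** If $F\not\equiv0$, then $\int\log|F(\omega)|\,(1+\omega^2)^{-1}d\omega>-\infty$.

Write $\delta(L)=\Delta_{e^{-L}}$. For $0\le L'\le L$, the map $y\mapsto\min(y,L)-\min(y,L')$ is nondecreasing. Since $\Lambda\le v\omega^2/2$, we obtain
$$0\le\delta(L)-\delta(L')\le\frac2\pi\sqrt{2v}\,\big(\sqrt L-\sqrt{L'}\big).\tag{A.1}$$
The definition of $A$ gives
$$\min(\Lambda,L)\le A\le\min(\Lambda,L+1),\qquad \delta(L)\le a\le\delta(L+1).\tag{A.2}$$

Call a family of smooth functions indexed by $L\ge1$ *tame* if, for each $j\ge0$, the $j$-th derivative is bounded in modulus by a polynomial that does not depend on $L$.

**Lemma A.1.** *The families $G$ and $W(u)=(G-\Psi)(u/\varrho)$ are tame. In the Gaussian version, $W(u)\to-\frac{\sqrt2}{3\pi}iu^3$ pointwise as $L\to\infty$.*

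*Proof.* We have $\Psi(0)=\Psi'(0)=0$, and all derivatives of $\Psi''=\hat K$ are bounded. So $\Psi$ is tame, and so is $A$ by (A.2) and the chain rule. Taylor's formula $B(\omega)=\int_0^1(1-t)A''(t\omega)\,dt$ shows that $B$ is tame. Moreover, $B$ is even and $0\le B\le v/2$.

To bound $J$ on $[-R,R]$ with $R\ge1$, fix a smooth even cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Split $B$ into $B_1=B\,\zeta(\cdot/R)$ and $B_2=B-B_1$, and split $J=J_1+J_2$ accordingly.

For $|\omega|\le R$, the integral defining $J_1$ runs over $t\le4R$. Hence $|J_1^{(j)}(\omega)|\le3R\|B_1^{(j+1)}\|_\infty$, which is polynomially bounded in $R$. By evenness,
$$J_2(\omega)=\frac{2\omega}\pi\int_{2R}^\infty\frac{B_2(t)}{t^2-\omega^2}\,dt .$$
This expression is holomorphic and bounded by $v$ on the complex disc $|\omega|\le3R/2$. Cauchy's estimates then bound each of its derivatives on $[-R,R]$ by a constant. Thus $J$ and $G$ are tame, which settles the case $\varrho=1$.

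In the Gaussian version, put $r=\sqrt{2L}$. On $[-r,r]$ we have $A=\Psi$ and $B=1/2$. Subtracting a constant from $B$ does not change $J$, so
$$(G-\Psi)(\omega)=\frac{2i\omega^3}\pi\int_r^\infty\frac{B(t)-1/2}{t^2-\omega^2}\,dt,\qquad|\omega|<r.\tag{A.3}$$
The right side is holomorphic and bounded by $C|\omega|^3/r$ on the disc $|\omega|\le r/2$. Note that $\varrho^3r=\sqrt2$ and $\varrho r\ge\sqrt2$. For real $|u|\le\varrho r/4$, Cauchy's estimates on discs of radius $1/4$ give $|W^{(j)}(u)|\le C_j(1+|u|)^3$. For $|u|>\varrho r/4$ we have $\varrho^{-2}\le3|u|$, so tameness of $G-\Psi$ gives polynomial bounds in $u$. Hence $W$ is tame.

Finally, $B(t)=(L+O(1))/t^2$ for $t\ge r$. At $\omega=u/\varrho$ with $u$ fixed, the integral in (A.3) is therefore $-(1+o(1))/(3r)$. This gives the limit. ∎

**Lemma A.2.** *The kernel $\kappa$ of (3.1) is a real Schwartz function with $\int\kappa=1$. Uniformly in $L\ge1$:*

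*(a) $\int|x|^j|\kappa(x)|\,dx\le C_j\varrho^j$ for every integer $j\ge0$.*

*(b) $\kappa=k*m$, where $m$ vanishes on $(\varrho-a,\infty)$ and $\|m\|_1\le Ce^L\varrho^{-C}$.*

*(c) $\big|\int_t^\infty k*\check\kappa\big|\le Ce^{-L}$ for all $t\ge a+\varrho$.*

*If $\Delta_0<\infty$, some real kernel of integral one satisfies (a) and (c) with $L=\infty$, $\varrho=1$ and $a=\Delta_0$.*

*Proof.* (a) Since $A$ is even and $J$ is odd, $\kappa$ is real. Also $\hat\kappa(0)=1$. The function $\varrho\kappa(\varrho\,\cdot)$ has transform $e^W\hat\phi$. By (A.2) we have $\operatorname{Re}W\le0$, and $W$ is tame. So this family is bounded in the Schwartz space, which gives (a).

(b) For $\operatorname{Im}z<0$, define
$$H(z)=\frac i\pi\int\Big(\frac1{t-z}-\frac1t\Big)A(t)\,dt=iaz+\frac{iz^2}\pi\int\frac{B(t)}{t-z}\,dt .$$
The first expression shows that $\operatorname{Re}H$ is the Poisson integral of $A$. It lies in $[0,L+1]$, so $e^{H}$ and $e^{-H}$ are bounded and holomorphic. By the second expression and Plemelj's formula, the boundary value of $H$ is $ia\omega+G(\omega)$.

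Define real Schwartz functions $m_\pm$ by
$$\hat m_\pm(\omega)=e^{\pm G(\omega)}\hat\phi(\varrho\omega)=e^{\pm H(\omega)}\,e^{\mp ia\omega}\hat\phi(\varrho\omega).$$
By (F1), $m_\pm$ vanishes on $(\varrho\mp a,\infty)$. Take $m=m_+$, so that $\kappa=k*m$. Since $|e^G|\le e^{L+1}$ and $G$ is tame,
$$\|m\|_1\le C\big(\|\hat m\|_2+\|\hat m'\|_2\big)\le Ce^L\varrho^{-C}.$$

(c) Let $f=k*\check\kappa-m_-$. From $G+\overline G=2A$ and $\Psi+\overline\Psi=2\Lambda$ we get
$$\hat f=\big(e^{2(A-\Lambda)}-1\big)\,\hat m_- .$$
This vanishes where $\Lambda\le L$, and in particular for $|\omega|\le\sqrt{2L/v}$. Where $\Lambda>L$ we have $L\le A\le\Lambda$, so $|\hat f(\omega)|\le e^{-L}|\hat\phi(\varrho\omega)|$. For $t\ge a+\varrho$, the support of $m_-$ and Fourier inversion give
$$\Big|\int_t^\infty k*\check\kappa\Big|=\Big|\int_t^\infty f\Big|\le\frac1{2\pi}\int\frac{|\hat f(\omega)|}{|\omega|}\,d\omega\le\frac{Ce^{-L}}{\varrho\sqrt L}\le Ce^{-L}.$$

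For the last claim, let $L\to\infty$ with $\varrho=1$. Then $a\to\Delta_0$ by (A.2). The kernels are bounded in the Schwartz space, so a subsequence converges pointwise and in $L^1$. Its limit has the required properties. ∎

## B. Proofs of the main results

Throughout, $k_\sigma$ is the law of $\sigma Z$, so that $D_{g+\sigma Z}=D_g*k_\sigma$.

### B.1. Proof of Theorem 3.1

Choose $C_0\ge1$ so that, for $L=\ell+C_0$, the bound in Lemma A.2(c) is at most $\varepsilon/3$. Then $\sigma\varrho\le h$. By (A.1) and (A.2),
$$0\le a-\Delta_\varepsilon\le C(1+\ell)^{-1/2}.$$
Put $t_0=\sigma(a+\varrho)$, so that $t_0\le\sigma\Delta_\varepsilon+Ch$. With $\Gamma(t)=\int_t^\infty k_\sigma*\gamma$, Lemma A.2 gives
$$\int\gamma=1,\qquad\int|x|^j|\gamma|\le C_jh^j,\qquad|\Gamma(t)|\le\varepsilon/3\quad\text{for }t\ge t_0.\tag{B.1}$$

**Positivity and distortion.** The density $\psi$ satisfies
$$\Big|\frac{\psi(x-z)}{\psi(x)}-1\Big|\le\Big(1+\frac{|z|}{bh}\Big)^n-1 .$$
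By (B.1), $|\gamma*\psi-\psi|\le(C_n/b)\,\psi$ for $b\ge1$. Fix $b$ so that $0\le\gamma*\psi\le2\psi$.

Let $w=h^{1-\eta}$, $\psi_1=\psi\mathbf 1_{(-\infty,w]}$ and $\psi_2=\psi-\psi_1$. For $x>w$ we have $\psi(x)\le C_\eta h^{n-1}x^{-n}$. Also $h^{n-1}w^{-n}=h^{\eta n-1}\le h^2$. It follows that $\psi_2(x)\le C_\eta h^2(1+|x|)^{-4}$.

Now use $1+|x|\le(1+|x-z|)(1+|z|)$, together with (B.1) and $h\le1$. We can fix $b'$ such that
$$|\gamma*\psi_2(x-y)|\le\theta(x)/2\qquad\text{for all }x\in\mathbb R,\ y\in[0,1].$$
Since $q=\gamma*\psi-\gamma*\psi_2$, this gives
$$0\le\gamma*\psi(x-y)\le q(x-y)+\theta(x)\le2\psi(x-y)+2\theta(x).$$
Thus $M\ge1$ and $\mathsf T$ is a Markov kernel. As $n\ge4$, the upper bound gives $\int(x-y)^2\,\mathsf T(y,dx)\le C_\eta h^2$. The negative part of $q$ is at most $\theta/2$, so we also have $M\ge\|q\|_1$.

**Fairness.** The term $\theta$ cancels between groups, so
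$$D_{\mathsf Tg+\sigma Z}=M^{-1}\,D_g*q*k_\sigma .$$
Let $\tau=\alpha-t_0-w$. Then $\tau\ge\beta'$ for a suitable $C_\eta$. Split $D_g$ into $D_1=D_g\mathbf 1_{(-\infty,\tau)}$ and $D_2=D_g-D_1$. The contribution of $D_2$ is at most
$$M^{-1}\|q\|_1\|D_2\|_\infty\le\mathcal U^{\beta'}(g).$$

The function $D_1$ is the distribution function of a signed measure $\lambda$ on $(-\infty,\tau]$ with mass zero and total variation at most $3$. Hence $\lambda*\psi_1$ is carried by $(-\infty,\alpha-t_0]$, has mass zero, and has total variation at most $3$. For $t\ge\alpha$, (B.1) yields
$$|D_1*q*k_\sigma(t)|=\Big|\int\Gamma(t-y)\,(\lambda*\psi_1)(dy)\Big|\le\varepsilon .$$
Since $M\ge1$, adding the two contributions proves the claim. ∎

### B.2. Proof of Theorem 2.5

All three statements are invariant under translations and dilations of the prediction axis.

**Part (i).** Take $\sigma=1$ and write $D=D_g$. We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$.

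Fix any $L\ge1$. As a difference of two CDFs, $D$ satisfies $|D|\le1$ and $\|D-D(\cdot-y)\|_1\le2|y|$. Lemma A.2(a) therefore gives
$$\|D-D*\kappa\|_1\le C\varrho .$$
By Lemma A.2(b), $D*\kappa=(D*k)*m$. At a point $t\ge\alpha-a+\varrho$, this involves only the values of $D*k$ on $[\alpha,\infty)$. Hence $|D*\kappa(t)|\le\varepsilon\|m\|_1$ there.

On $[\alpha-a,\alpha-a+\varrho]$ we use $|D|\le1$. Since $a\ge\delta(L)$, there is a constant $C_1$ such that every bounded interval $I\subset[\alpha-\delta(L),\infty)$ satisfies
$$\int_I|D|\le C_1\varrho+C_1\varepsilon e^L\varrho^{-C_1}|I| .\tag{B.2}$$

First consider $I=[\alpha,\alpha+x]$. Take $L=1$ in the general version and $L=1+\ell/3$ in the Gaussian version. In both cases the right side of (B.2) is at most $C(h+\bar\varepsilon x)$.

Now consider $[\beta,\alpha]$. If $\ell$ is below a fixed constant $\ell_0$, this interval has length at most $Ch$ by (A.1). Otherwise take $L=\ell-(C_1+1)\log\ell$, with $\ell_0$ so large that $\max(1,\ell/2)\le L\le\ell$. Then $\varrho\le Ch$ and $\varepsilon e^L\varrho^{-C_1}\le1/\ell$.

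Apply (B.2) to $I=[\alpha-\delta(L),\alpha]$, which has length at most $C\sqrt\ell$. By (A.1), the rest of $[\beta,\alpha]$ has length at most $C\ell^{-1/2}\log\ell$. Therefore
$$\int_\beta^\alpha|D|\le C\big(h+\ell^{-1/2}\log\ell\big)\le Ch .$$

**Part (ii).** Let $x_0=1+C_{1/2}$, where $C_{1/2}$ is the constant of Theorem 3.1 for $\eta=1/2$. By invariance we may assume $x=\beta=x_0$. If $h>1$, a constant predictor works once $C\ge x_0^2$.

If $h\le1$, fix a group $s_0$ and let $g_0=\mathbf 1_{S=s_0}$. We have $\beta'\ge1$ and $\mathcal U^1(g_0)=0$, so $g=\mathsf Tg_0$ is feasible by Theorem 3.1. By the distortion bound and Chebyshev's inequality, $|D_g(1/2)|\ge1-Ch^2$ between $s_0$ and any other group. Since $\beta-x=0$, this proves (ii).

**Part (iii).** Take $\sigma=1$, let $L$ and $\gamma$ be as in Appendix B.1, and translate so that $\alpha=t_0=a+\varrho$. For small $\varepsilon$ we have $\beta=a-\Delta_\varepsilon+\varrho\le2\varrho$ and $\alpha\ge3\varrho$.

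The signed density $(\gamma(\cdot+\varrho)-\gamma)/\|\gamma\|_1$ has mass zero and total variation at most $2$. It is therefore a difference of two probability laws. Let $g$ follow the first law in one group and the second in all other groups. By (B.1) and $\|\gamma\|_1\ge1$, this predictor is feasible. For a pair of groups with different laws,
$$|D_g(\varrho x)|=\frac1{\|\gamma\|_1}\Big|\int_x^{x+1}\varrho\gamma(\varrho y)\,dy\Big| .$$

Let $\varepsilon\to0$. By Lemma A.1 and dominated convergence, $\varrho\gamma(\varrho\,\cdot)$ converges uniformly to the Schwartz function $\gamma_\infty$ with transform $\exp(\frac{\sqrt2}{3\pi}iu^3)\,\hat\phi(u)$. This function is the convolution of $\phi$ with a rescaled Airy function, so it is entire.

The map $x\mapsto\int_x^{x+1}\gamma_\infty$ is thus analytic and has integral one. It cannot vanish identically on $[2,3]$. Since $\|\gamma\|_1\le C$, we get $\int_{2\varrho}^{3\varrho}|D_g|\ge c\varrho$ for small $\varepsilon$. Finally $\varrho/h\to1$, which proves (iii). ∎

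### B.3. Proof of Theorem 2.4

Suppose that $\Delta_0=\infty$ and $\mathcal U^\alpha(g+\sigma Z)=0$. Let $\lambda$ be the difference of two group-wise laws of $g$. The measure $\lambda*k_\sigma$ is carried by $(-\infty,\alpha]$. Hence
$$F(\omega)=e^{-i\alpha\omega}\hat\lambda(\omega)\hat k(\sigma\omega)$$
extends to a bounded holomorphic function on the lower half-plane.

We have $\log|F(\omega)|\le\log2-\Lambda(\sigma\omega)$. Since $\Lambda(\omega)/\omega^2$ is bounded, $\Delta_0=\infty$ implies $\int\Lambda(\sigma\omega)(1+\omega^2)^{-1}d\omega=\infty$. By (F2), $F\equiv0$. As $\hat k$ has no zeros, $\lambda=0$.

If $\Delta_0<\infty$, apply Theorem 2.5(ii) with $\varepsilon=0$ and large $x$. It gives a feasible predictor that violates global DP. ∎

### B.4. Proofs of Theorem 2.6 and Corollary 3.2

Clipping a predictor to $[0,1]$ does not increase $\mathcal E$, and it replaces $D_g$ by $D_g\mathbf 1_{[0,1)}$. For predictors with values in $[0,1]$ we have $|\mathcal E(g)-\mathcal E(g')|\le2\,\mathbb E|g-g'|$. If such a $g$ is fair above $t$ and $x\ge0$, then $(g-x)_+$ is fair above $t-x$. Therefore
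$$0\le\mathcal I(t-x)-\mathcal I(t)\le2x .\tag{B.3}$$
By Theorem 3.1 and Minkowski's inequality, every $g$ with values in $[0,1]$ also satisfies
$$\mathcal E(\mathsf Tg)\le\mathcal E(g)+C_\eta h.\tag{B.4}$$

**Upper bound.** If $g$ takes values in $[0,1]$ and $\mathcal U^{\beta'}(g)=0$, then $\mathsf Tg$ is feasible. Taking the infimum over such $g$, and using (B.4) and (B.3),
$$\mathcal I_{\sigma,\varepsilon}(\alpha)\le\mathcal I(\beta')+C_\eta h\le\mathcal I(\beta)+C_\eta h^{1-\eta}.$$

**Lower bound.** Let $g$ be feasible and let $\bar g$ be its clipping to $[0,1]$. The predictor $g$ is also feasible at the threshold $\max(\alpha,0)$. Theorem 2.5(i), applied at that threshold with $x=1$, gives
$$\int_\beta^\infty|D_{\bar g}|\le C(h+\bar\varepsilon).$$
Let $Q_s$ be the quantile function of $\bar g$ in group $s$. Then $R_s=\max(Q_s,\beta)$ is the quantile function of $\max(\bar g,\beta)$. The $L^1$ distance between two quantile functions equals that between their CDFs, so
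$$\int_0^1|R_s-R_{s'}|\le C(h+\bar\varepsilon).$$

Set $R=\min_sR_s$ and $Q_s'=\min(Q_s,R)$. The function $Q_s'$ takes values in $[0,1]$ and satisfies
$$\max(Q_s',\beta)=R,\qquad 0\le Q_s-Q_s'\le\sum_{s'}|R_s-R_{s'}| .$$
Let $U$ be the within-group rank of $\bar g$, with ties broken at random. Then $U$ is uniform given $S$, and $\bar g=Q_S(U)$ almost surely.

By the identity above, the predictor $g'=Q_S'(U)$ is exactly fair above $\beta$. By the inequality, $\mathbb E|g'-\bar g|\le C|\mathcal S|(h+\bar\varepsilon)$. Hence
$$\mathcal I(\beta)\le\mathcal E(g')\le\mathcal E(g)+C|\mathcal S|(h+\bar\varepsilon).$$
Taking the infimum over feasible $g$ proves Theorem 2.6.

For Corollary 3.2, this lower bound and (B.3) give
$$\mathcal I_{\sigma,\varepsilon}(\alpha)\ge\mathcal I(\beta')-C_\eta|\mathcal S|(h^{1-\eta}+\bar\varepsilon).$$
Subtracting this from (B.4), applied to $\hat g$, completes the proof. ∎
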